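\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\moo}{\{-1,1\}}
\newcommand{\EX}{\mathsf{EX}}
\newcommand{\MQ}{\mathsf{MQ}}
\newcommand{\PAC}{\mathsf{PAC}}
\newcommand{\Junta}{\mathsf{Junta}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}:}

\title{Learning Sparse Polynomials using\\ Local Membership Queries of Any Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

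\begin{document}
\maketitle

\begin{abstract}
A membership query is $r$-local if it lies within Hamming distance $r$ of a
random training example. Awasthi, Feldman and Kanade (2013) proved that
$t$-sparse real polynomials over $\zo^n$ with bounded coefficients can be learned
from such queries under locally $\alpha$-smooth distributions. Their algorithm
uses a radius of order $\alpha\log(t/\epsilon)$, and the exponent of its running
time bound is at least linear in $\alpha$.

We give an algorithm that works for every radius $r\ge1$ and runs in time
$(1+\alpha)^{O(rt^{1/r})}n^2/\epsilon$. It works over any field, and every
coefficient that it outputs is exact. Our results are as follows.\\
\mbox{~~}(i) For every constant $\gamma>0$, radius $\lceil\gamma\log t\rceil$
suffices for time $t^{O(\log(1+\alpha))}n^2/\epsilon$. With radius
$\lfloor\log_2(t+1)\rfloor$, the exponent of $t$ is $\log_2(1+\alpha)+4$. Neither
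radius depends on $n$, $\alpha$ or $\epsilon$.\\
\mbox{~~}(ii) Functions on $\moo^n$ with $t$ non-zero Fourier coefficients, of any
degree, are identified exactly within the same bounds.\\
\mbox{~~}(iii) The exponent $\log_2(1+\alpha)$ is necessary for recovering
coefficients, even with $o(n)$-local queries. If juntas are hard to learn, an
exponent of order $\log\alpha$ is necessary even for prediction.\\
\mbox{~~}(iv) Under a second hardness assumption for juntas, radius $o(\log t)$
does not suffice for polynomial time, either on $\moo^n$ or for polynomials over
$\FF_2$.
\end{abstract}

\section{Introduction}

In the $\PAC$ model of \citet{V84}, a learner sees examples $(x,f(x))$, with $x$
drawn from an unknown distribution $D$, and has to predict $f$ on new points from
$D$. Sparse polynomials are a basic class for which no efficient algorithm is
known in this model. They include all functions of $O(\log n)$ variables and all
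decision trees of depth $O(\log n)$. They become learnable once the learner may
ask for the labels of points of its choice \citep{RB91,KM93,SS96}. The points
that these algorithms ask about, however, can be very far from the data.

\head{Local Membership Queries} \citet{AFK13} proposed to allow only
\emph{$r$-local} queries, which differ from some training example in at most $r$
bits. They studied \emph{locally $\alpha$-smooth} (also called log-Lipschitz)
distributions, under which the probabilities of neighboring points are within a
factor $\alpha$ of each other. Their main theorem says that, for constant
$\alpha$, real polynomials over $\zo^n$ with $t$ monomials can be learned in
polynomial time from $O(\log n+\log t)$-local queries. In more detail, to reach
squared loss $\epsilon$ when the coefficients are bounded by $R$, their algorithm
uses radius $\Theta(\alpha\log(tR/\epsilon))$, and its stated running time is
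$\poly((ntR/\epsilon)^{\alpha})$.

Both bounds come from truncating the polynomial and then flipping all the
variables of each remaining monomial. As a result, the queries move away from the
data as the required accuracy grows, and the running time deteriorates quickly
with $\alpha$. We ask how large the radius has to be, and how the running time has
to depend on $\alpha$.

\head{Our Results} We show that neither the radius nor the running time needs to
depend on the degree of the monomials. Logarithms are to base $2$, and in the
introduction we fix the confidence to be a constant.

\begin{theorem}\label{thm:intro1}
Over any field and for every $r\ge1$, the class of $t$-sparse polynomials on
$\zo^n$ is properly learnable under locally $\alpha$-smooth distributions, with
$\Pr_D[h(x)\ne f(x)]\le\epsilon$, using $r$-local membership queries in time
\[ (1+\alpha)^{O(rt^{1/r})}\cdot n^2/\epsilon . \]
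In particular, for every constant $\gamma>0$ and $t\ge2$, radius
$\lceil\gamma\log t\rceil$ gives time $t^{O(\log(1+\alpha))}n^2/\epsilon$. With
radius $\lfloor\log(t+1)\rfloor$ the time is
$O(t^{\log(1+\alpha)+4}\,n^2/\epsilon)$.
\end{theorem}

Thus the radius no longer depends on $\alpha$, $\epsilon$ or $R$, and it can be
any constant fraction of $\log t$. The exponent of $t$ drops from $\alpha$ to
$\log\alpha$, and the exponents of $n$ and $1/\epsilon$ are absolute constants.
For constant $\alpha$ and $r$, polynomials with $O(\log^r n)$ terms are learned in
polynomial time. The hypothesis is a sum of some of the terms of $f$, so the
squared-loss guarantee of \citet{AFK13} follows on replacing $\epsilon$ by
$\epsilon/(tR)^2$.

The theorem uses only one direction of smoothness: changing a $1$ to a $0$ should
not lower the probability of a point by more than a factor $\alpha$. This admits
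distributions without full support, such as the uniform distribution on the
independent sets of a graph. Moreover, our queries only change $1$s to $0$s, so
they stay inside the support.

The same algorithm handles sparsity in the Fourier basis. To our knowledge, no
polynomial-time algorithm with logarithmic radius was known for this class when
the degree is unrestricted, even under the uniform distribution.

\begin{theorem}\label{thm:intro2}
Over any field of characteristic other than $2$, a $t$-sparse polynomial on
$\moo^n$ can be identified exactly under any locally $\alpha$-smooth distribution,
with the radii and running times of Theorem~\ref{thm:intro1} for $\epsilon=1/2$.
\end{theorem}

For example, a depth-$d$ decision tree whose nodes test arbitrary parities is
$4^d$-sparse. For constant $\alpha$ and $\gamma$, it is therefore identified from
$\lceil\gamma d\rceil$-local queries in time $2^{O(d)}n^2$.

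We complement these results with lower bounds for both parameters. Precise
statements, including the assumptions, are in Sections~\ref{sec:alpha}
and~\ref{sec:radius}.

\begin{theorem}\label{thm:intro3}
Even with $o(n)$-local queries, recovering coefficients as our algorithm does
takes $t^{\log(1+\alpha)-o(1)}$ oracle calls. If juntas of constant size cannot be
learned from uniform examples in a fixed polynomial time, then no learner with
$o(n)$-local queries, proper or not, runs in time $n^{O(1)}t^{o(\log\alpha)}$.
\end{theorem}

\begin{theorem}\label{thm:intro4}
Suppose that $k$-juntas on $O(k)$ variables cannot be learned from uniform examples
in time $2^{ck}$ for a fixed $c$. Then $o(\log t)$-local queries do not suffice to
learn $t$-sparse polynomials in polynomial time under the uniform distribution,
either on $\moo^n$ or over $\FF_2$ on $\zo^n$. Under a conjecture of
\citet{BIPSW18}, constant radius $r$ requires time $2^{\Omega(t^{1/(r+1)})}$ over
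$\FF_3$ on $\moo^n$.
\end{theorem}

The last bound should be compared with our upper bound of $2^{O(t^{1/r})}n^2$. We
do not have a lower bound on the radius for real polynomials on $\zo^n$.

\head{Techniques} The algorithm keeps an explicit list of candidate monomials and
extends them one variable at a time. Candidates are removed by linear algebra. The
labels around an example form a vector, and this vector is a combination of $t$
fixed vectors, one for each monomial of $f$. We call these vectors signatures. A
candidate is kept only if its signature lies in the span of the observed vectors.

The analysis has two separate parts. Smoothness is used only to show that the
monomials that matter pass this test, and it determines the number of examples.
The radius is used only to show that few candidates pass, and it determines the
length of the list. This separation is the reason that the radius is independent
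of $\alpha$ and $\epsilon$.

For the conditional bound in Theorem~\ref{thm:intro3}, we take the majority of
many copies of a junta, on secretly permuted blocks of variables. A local query is
informative only if it changes the same variable in many blocks. A learner that
manages to ask such a query has already detected the junta.

\head{Related work} The closest work is that of \citet{AFK13}, and we know of no
later improvement to the radius or the exponent in their theorem. Our
Lemma~\ref{lem:resolve} strengthens their lemma that a $t$-sparse polynomial with
a non-zero constant term is non-zero with probability at least
$(1+\alpha)^{-\log t}$. The proof of Theorem~\ref{thm:intro4} adapts the embedding
into an error-correcting code that they used for agnostic learning.
\citet{BDS20} studied local queries in the distribution-free setting. Using
majorities of repeated copies, they gave evidence that radius $\log^{0.99}n$ does
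not suffice there for juntas, decision trees or sparse polynomials. Our reduction
adds noise and secret permutations to this idea. It reaches every radius $o(n)$,
but it assumes hardness of juntas under the uniform distribution.

Several of our tools come from interpolation with unrestricted queries. Growing
candidates one variable at a time goes back to \citet{Z79} and \citet{KM93}; see
\citet{WASKP21} and \citet{EKPR26} for recent algorithms on $\zo^n$. \citet{RB91}
showed that a $t$-sparse polynomial over $\FF_2$ is determined by its values on a
ball of radius $\lfloor\log t\rfloor+1$, although this ball has quasi-polynomial
size. Testing whether a signature lies in an observed subspace is the idea of the
MUSIC method \citep{S86}, a relative of Prony's method. A similar test locates
errors in the Reed--Muller decoder of \citet{SSV16}. Our Lemma~\ref{lem:interp} is
a form of order shattering \citep{ARS02}. Lemma~\ref{lem:list} is a convenient
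version of known bounds on Hilbert functions \citep{KS05,BHL12,GGHNY24}. We include
proofs of these two lemmas, but do not claim them as new.

\head{Organization} Section~\ref{sec:prelim} fixes notation and recalls the model.
Section~\ref{sec:alg} describes the algorithm behind Theorems~\ref{thm:intro1}
and~\ref{thm:intro2}. Sections~\ref{sec:alpha} and~\ref{sec:radius} give the lower
bounds, and Section~\ref{sec:concl} lists open questions. Complete proofs are in
Appendices~\ref{app:alg}--\ref{app:radius}.

\section{Notation and Preliminaries}\label{sec:prelim}

\noindent{\bf Notation}: Let $\FF$ be a field. To treat the two cubes together, we
write $X=\{1,\omega\}^n$ with $\omega\in\{0,-1\}$. When $\omega=-1$, we assume that
$\FF$ does not have characteristic $2$. Every $f:X\to\FF$ has a unique expansion
\[ f(x)=\sum_{S\subseteq[n]}c_S\,\xi_S(x),\qquad \xi_S(x)=\prod_{i\in S}x_i . \]
We write $\mc M=\{S: c_S\neq0\}$ and call $f$ \emph{$t$-sparse} if $|\mc M|\le t$.
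A set $S$ is \emph{active} at $x$ if $\xi_S(x)\ne0$. On $\moo^n$, every set is
active at every point.

For $A\subseteq[n]$, let $x^A$ be $x$ with the coordinates in $A$ multiplied by
$\omega$. These coordinates are set to zero if $\omega=0$ and flipped if
$\omega=-1$. With the convention $0^0=1$, we have
\begin{equation}\label{eq:shift}
\xi_S(x^A)=\kappa(A,S)\,\xi_S(x),\qquad\text{where }\kappa(A,S)=\omega^{|A\cap S|}.
\end{equation}
Field operations are counted at unit cost. The only numerical routine that we use
is Gaussian elimination on matrices whose entries are labels, $0$ or $\pm1$. Over
$\mathbb Q$, the bit complexity is therefore polynomial in the stated time and the
length of the labels.

\head{Local Membership Queries} We use the model of \citet{AFK13}. The learner draws
a sample from the oracle $\EX(f,D)$, which returns $(x,f(x))$ with $x\sim D$. It may
then ask the oracle $\MQ(f)$ for the label of any point within Hamming distance $r$
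of a sample point. We call $r$ the \emph{radius}. Our learner is given $t$,
$\alpha$, $\epsilon$ and $\delta$, and its output has the following strong form.

\begin{definition}
A polynomial $h$ is an \emph{$\epsilon$-truncation} of $f$ under $D$ if
$h=\sum_{S\in\mc H}c_S\xi_S$ for some $\mc H\subseteq\mc M$ such that
$\Pr_{x\sim D}[\text{some }S\in\mc M\setminus\mc H\text{ is active at }x]\le\epsilon$.
\end{definition}

If $f$ is $t$-sparse, then so is $h$, and $\Pr_D[h(x)\ne f(x)]\le\epsilon$. If the
coefficients are real and bounded by $R$, then
$\E_D[(h(x)-f(x))^2]\le\epsilon(tR)^2$. On $\moo^n$, the only $\epsilon$-truncation
with $\epsilon<1$ is $f$ itself.

\head{Smooth Distributions} Let $\alpha\ge1$, and throughout write
\[ \beta=\log(1+\alpha)\ge1 . \]
A distribution $D$ is \emph{locally $\alpha$-smooth} if $D(x)\le\alpha D(x')$
whenever $x$ and $x'$ differ in one bit. We call $D$ \emph{weakly $\alpha$-smooth}
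if $D(x)\le\alpha D(x^{\{i\}})$ for all $x$ and $i$. The two notions agree on
$\moo^n$, and on $\zo^n$ the second is more general. For instance, if we draw a
point from an arbitrary distribution and erase each of its $1$s independently with
probability $1/(1+\alpha)$, the result is weakly $\alpha$-smooth.

\head{Set Families} A family of sets is \emph{down-closed} if it contains all
subsets of its members. We use Lov\'asz's form of the Kruskal--Katona theorem
\citep[Problem 13.31]{L93}.

\begin{fact}\label{fact:kk}
Let $1\le r\le j$ be integers and let $y\ge j$ be real. The members of a family of
$\binom yj$ sets of size $j$ have, in total, at least $\binom yr$ distinct subsets
of size $r$.
\end{fact}

\section{Learning Sparse Polynomials under Weakly Smooth Distributions}\label{sec:alg}

Let $r^*=\lfloor\log(t+1)\rfloor$. We never need a larger radius, so we assume
$1\le r\le r^*$. Define
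\[
L=\begin{cases} t & \text{if } r=r^*,\\
2^{\lceil rt^{1/r}\rceil+1} & \text{if } r<r^*.\end{cases}
\]
Since $rt^{1/r}=r2^{(\log t)/r}\ge\log t$, we always have $L\ge t$.

\begin{theorem}\label{thm:main}
Let $f:X\to\FF$ be $t$-sparse, let $D$ be weakly $\alpha$-smooth, and let
$\epsilon,\delta\in(0,1)$. There is an algorithm that uses $r$-local membership
queries and, with probability at least $1-\delta$, outputs an $\epsilon$-truncation
of $f$ under $D$. Its running time is
\[
O\!\left(\frac{n^2\,t^{\beta+4}}{\epsilon}\log^2\frac2\delta\right)\ \text{ if }r=r^*,
\qquad
O\!\left(\frac{n^2L^{2\beta+4}}{\epsilon}\log^2\frac2\delta\right)\ \text{ if }r<r^*.
\]
\end{theorem}

For constant $\delta$, both bounds are $(1+\alpha)^{O(rt^{1/r})}n^2/\epsilon$. For
$r=\lceil\gamma\log t\rceil$ we have $rt^{1/r}\le2^{1/\gamma}(\gamma\log t+1)$.
Hence Theorem~\ref{thm:main} implies Theorems~\ref{thm:intro1}
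and~\ref{thm:intro2}.

Figure~\ref{fig:alg} shows one run of the algorithm, which succeeds with
probability at least $4/5$. The sample sizes are
\begin{equation}\label{eq:sizes}
m_2=\begin{cases}\lceil20t/\epsilon\rceil&\text{if }r=r^*,\\
\lceil20L^{\beta+1}/\epsilon\rceil&\text{if }r<r^*,\end{cases}
\qquad\qquad m_1=\lceil20\,t^{\beta+1}m_2\rceil .
\end{equation}
Step 3 uses the following construction (Lemma~\ref{lem:interp}). For every family
$\mc F$ of sets there is a down-closed family $\mc B(\mc F)$ of the same size such
that the matrix $(\kappa(B,S))_{B\in\mc B(\mc F),\,S\in\mc F}$ is invertible. We
now explain why the algorithm works, and give the formal proof in
Appendix~\ref{app:alg}.

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.95\columnwidth}
{\bf Algorithm}: \textsc{Learning Sparse Polynomials by Span Tests}\smallskip\\
{\bf inputs}: $r$, $m_1$, $m_2$, oracles $\EX(f,D)$ and $r$-local $\MQ(f)$
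\begin{enumerate}
\item Draw samples $Z$ and $Y$ of sizes $m_1$ and $m_2$;
{\bf let} $\mc U_0=\mc A_0=\{\emptyset\}$
\item {\bf for} $i=1,\dots,n$
\begin{enumerate}
\item {\bf let} $\mc C=\mc U_{i-1}\cup\{U\cup\{i\}:U\in\mc U_{i-1}\}$\\
{\bf let} $\mc A'=\mc A_{i-1}\cup\{A\cup\{i\}:A\in\mc A_{i-1},\ |A|<r\}$
\item For each $z\in Z$, query the vector $v_z=(f(z^A))_{A\in\mc A'}$;
{\bf let} $W=\spn\{v_z:z\in Z\}$
\item (Span Test) {\bf let}
$\mc U_i=\{U\in\mc C:(\kappa(A,U))_{A\in\mc A'}\in W\}$
\item Go through $\mc A'$ in order of non-decreasing size, and put $A$ in $\mc A_i$
if the row $(\kappa(A,U))_{U\in\mc U_i}$ is outside the span of the rows chosen
before it
\end{enumerate}
\item {\bf let} $Y'=\{y^B:y\in Y,\ B\in\mc B(\mc U_n),\ |B|\le r\}$, and query $f$ on
$Y'$
\item Solve the linear system $\sum_{U\in\mc U_n}a_U\xi_U(y)=f(y)$, $y\in Y'$
\end{enumerate}
{\bf output}: $h=\sum a_U\xi_U$, summed over those $U$ for which $a_U$ has the same
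value in all solutions ($h=0$ if $\mc U_n$ is empty or there is no solution)
\end{minipage}}
\end{center}
\caption{Algorithm: Learning $t$-Sparse Polynomials with Radius $r$\label{fig:alg}}
\end{figure}

\head{Span Test} In round $i$, call $(\kappa(A,U))_{A\in\mc A'}$ the
\emph{signature} of $U$. It depends only on $U\cap[i]$. By~\eqref{eq:shift},
\begin{equation}\label{eq:view}
v_z=\sum_{S\in\mc M}c_S\,\xi_S(z)\,\big(\kappa(A,S)\big)_{A\in\mc A'} .
\end{equation}
So $W$ has dimension at most $t$, whatever the sample is.

\head{Keeping the Important Monomials} Say that $Z$ \emph{resolves} $S\in\mc M$ if
some linear combination of the vectors $(\xi_T(z))_{T\in\mc M}$, $z\in Z$, is the
unit vector at $S$. The same combination of the vectors $v_z$ is then $c_S$ times
the signature of $S$. So every prefix of $S$ passes the test, although the learner
never finds this combination. Lemma~\ref{lem:resolve} shows that a new example
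activates an unresolved monomial with probability at most $t^{\beta+1}/m_1$ on
average. The reason is that the $t$ points $x^B$, $B\in\mc B(\mc M)$, resolve every
monomial that is active at $x$. Moving from $x$ to $x^B$ costs a factor
$\alpha^{|B|}$ in probability, and these factors sum to at most $t^\beta$.

\head{Bounding the List} There are about $n^r$ sets $A$ of size at most $r$, which
is too many to query. Step 2(d) maintains at most $t$ of them whose rows span all
the other rows on the current list (Lemma~\ref{lem:inv}). It follows that the full
matrix $(\kappa(A,U))_{|A|\le r,\,U\in\mc U_i}$ has rank at most $t$. A long list
cannot have such a small rank, and Lemma~\ref{lem:list} gives $|\mc U_i|\le L$.

\head{Recovering the Coefficients} The sample $Y$ is much smaller than $Z$, so it is
likely that no monomial missing from the list is active anywhere on $Y'$. The true
coefficients then solve the system in step 4, and every coefficient that the system
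determines is correct.

\section{Lower Bounds for the Dependence on Smoothness}\label{sec:alpha}

We first show that, for $r=r^*$, the exponent of $t$ in Theorem~\ref{thm:main} is
optimal up to the additive constant $4$. Both results in this section hold on either
cube and are proved in Appendix~\ref{app:alpha}.

\begin{theorem}\label{thm:uncond}
Fix $\alpha\ge1$. Let $r=o(n)$, and let $t=2^k$ with $1\le k=o(n)$. Suppose that an
algorithm with $r$-local queries outputs a $\frac12$-truncation with probability at
least $4/5$, for every $t$-sparse target and every locally $\alpha$-smooth
distribution. Then it makes $\Omega(t^{\beta-o(1)})$ oracle calls in the worst case.
\end{theorem}

A learner that only has to predict can ignore the hard targets in this theorem, as
they are almost always zero. For such learners we need a computational assumption.
In the computational lower bounds, $\FF$ is a fixed finite field or $\mathbb Q$, and
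time is measured in bit operations. The error is $\Pr_D[h(x)\ne f(x)]$, we take
$\delta=1/10$, and the hypothesis may be any function that can be evaluated within
the time bound.

Let $\Junta(k,N)$ be the following problem. Given uniform random examples of a
non-constant $g:\zo^N\to\zo$ that depends on at most $k$ variables, output one of
its relevant variables with probability at least $2/3$. Up to a factor
$\poly(2^k,N)$, this is equivalent to learning $g$ \citep{MOS04}. The known
algorithms improve on exhaustive search by only a constant factor in the exponent
\citep{MOS04,V15}.

\begin{assumption}\label{ass:j1}
There is no constant $c$ such that, for every fixed $k$, the problem $\Junta(k,N)$
can be solved in time $O(N^c)$. The hidden constant may depend on $k$.
\end{assumption}

\begin{theorem}\label{thm:alpha}
Under Assumption~\ref{ass:j1}, there are no constant $c$ and function
$\lambda(\alpha)=o(\log\alpha)$ with the following property. For every fixed
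$\alpha$, the $t$-sparse polynomials with $t\le n$ can be learned to error $1/10$
under locally $\alpha$-smooth distributions, using $o(n)$-local queries, in time
$O(n^ct^{\lambda(\alpha)})$. This holds even if the target is a $\zo$-valued function
of at most $\log t$ variables.
\end{theorem}

In particular, under the same assumption, $o(n)$-local queries do not allow
distribution-free learning of $(\log n)$-juntas, decision trees or sparse polynomials
in polynomial time.

\section{Lower Bounds for the Query Radius}\label{sec:radius}

We now fix the uniform distribution and vary the radius. Multiplying a function by
the indicator of a code of distance $2r+1$ makes $r$-local queries useless. When $r$
is small and the code is linear, this increases the sparsity only slightly, both on
$\moo^n$ and over $\FF_2$. We apply this to two problems that are believed to be hard
without queries.

\begin{assumption}\label{ass:j2}
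There is no constant $c$ such that, for every fixed integer $K$, the problem
$\Junta(k,Kk)$ can be solved in time $O(2^{ck})$. The hidden constant may depend on
$K$.
\end{assumption}

This range of parameters has been studied less than that of
Assumption~\ref{ass:j1}. Both assumptions hold if $\Junta(k,N)$ requires time
$\binom Nk^{\Omega(1)}$. The next assumption is the conjectured exponential security
of the weak pseudorandom function of \citet{BIPSW18}.

\begin{assumption}\label{ass:dm}
For some $s=O(N)$ and secret random vectors $a_1,\dots,a_s\in\zo^N$, no algorithm that
runs in time $2^{o(N)}$ and sees only uniform random examples distinguishes the
function
\[ u\mapsto\sum_{j=1}^s\big(\langle a_j,u\rangle\bmod 2\big)\ \bmod 3 \]
from a random function $\zo^N\to\FF_3$ with constant advantage.
\end{assumption}

\begin{theorem}\label{thm:radius}
Consider learning $t$-sparse polynomials under the uniform distribution on $X$.
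\begin{enumerate}
\item Let $X=\moo^n$, or let $X=\zo^n$ and $\FF=\FF_2$. Under
Assumption~\ref{ass:j2}, no learner with radius $r(t)=o(\log t)$ runs in time
$\poly(n,t,1/\epsilon)$.
\item Let $X=\moo^n$ and $\FF=\FF_3$, and fix $r\ge1$. Under Assumption~\ref{ass:dm},
no learner with radius $r$ runs in time $\poly(n/\epsilon)\cdot2^{o(t^{1/(r+1)})}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:radius}. In the settings of part 1, and under its
assumption, the threshold for polynomial time is now determined: every constant
fraction of $\log t$ is enough, and no vanishing fraction is.

\section{Conclusions and Future Work}\label{sec:concl}

The radius needed to learn a sparse polynomial efficiently can be bounded in terms of
its number of monomials alone. Smoothness affects only the sample size and the running
time, through an exponent of order $\log(1+\alpha)$.

Several questions remain. (i) Is radius $\Omega(\log t)$ necessary for real polynomials
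on $\zo^n$? Our reduction does not apply, since the indicator of a linear code need not
be sparse in that basis. (ii) Can our bounds be achieved with noisy labels? The span
test relies on exact values, whereas the algorithm of \citet{AFK13} tolerates random
classification noise for Boolean targets. (iii) For constant $r$, where between
$2^{t^{1/(r+1)}}$ and $2^{t^{1/r}}$ does the complexity on $\moo^n$ lie?

\appendix

\section{Learning Sparse Polynomials under Weakly Smooth Distributions}\label{app:alg}

We begin with three lemmas about set families.

\begin{lemma}\label{lem:interp}
For every family $\mc F$ of subsets of $[n]$ there is a down-closed family
$\mc B(\mc F)$ with $|\mc B(\mc F)|=|\mc F|$ such that the matrix
$(\kappa(B,S))_{B\in\mc B(\mc F),\,S\in\mc F}$ is invertible. It can be computed in
time $O(n^2|\mc F|^2)$, and each of its members has size at most $\log|\mc F|$.
\end{lemma}

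\begin{proof}
If $n=0$ or $\mc F$ is empty, let $\mc B(\mc F)=\mc F$. Otherwise, let $\mc F'$ consist
of the sets $T\subseteq[n-1]$ for which at least one of $T$ and $T\cup\{n\}$ is in
$\mc F$, and let $\mc F''\subseteq\mc F'$ consist of those for which both are. Define
\[ \mc B(\mc F)=\mc B(\mc F')\cup\{B\cup\{n\}:B\in\mc B(\mc F'')\}. \]
Since $|\mc F|=|\mc F'|+|\mc F''|$, induction on $n$ gives $|\mc B(\mc F)|=|\mc F|$.
Induction also shows that $\mc F\subseteq\mc G$ implies
$\mc B(\mc F)\subseteq\mc B(\mc G)$. In particular $\mc B(\mc F'')\subseteq\mc B(\mc F')$,
and so, again by induction, $\mc B(\mc F)$ is down-closed. Hence $2^{|B|}\le|\mc F|$ for
each member $B$. On each of the $n$ levels of the recursion the families have total size
$|\mc F|$, which gives the time bound.

For invertibility, suppose that $\sum_{S\in\mc F}a_S\kappa(B,S)=0$ for all
$B\in\mc B(\mc F)$, and put $a_S=0$ for $S\notin\mc F$. The equations for
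$B\in\mc B(\mc F')$ read
\[ \sum_{T\in\mc F'}(a_T+a_{T\cup\{n\}})\,\kappa(B,T)=0 . \]
By induction, $a_{T\cup\{n\}}=-a_T$ for all $T\in\mc F'$. Both coefficients therefore
vanish unless $T\in\mc F''$. The equations for $B\cup\{n\}$, with $B\in\mc B(\mc F'')$,
now read $(1-\omega)\sum_{T\in\mc F''}a_T\kappa(B,T)=0$. As $1-\omega\ne0$, induction
shows that the remaining coefficients vanish too.
\end{proof}

\begin{lemma}\label{lem:weight}
Every down-closed family $\mc B$ satisfies $\sum_{B\in\mc B}\alpha^{|B|}\le|\mc B|^\beta$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being clear. The families
$\{B\in\mc B:n\notin B\}$ and $\{B\setminus\{n\}:n\in B\in\mc B\}$ are down-closed, and
the first contains the second. Let their sizes be $a\ge b$. By induction, the sum is at
most $a^\beta+\alpha b^\beta$. Since $\beta\ge1$, the difference $(a+b)^\beta-a^\beta$ is
non-decreasing in $a$. So it is at least $(2b)^\beta-b^\beta=\alpha b^\beta$.
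\end{proof}

\begin{lemma}\label{lem:list}
If the matrix $(\kappa(A,U))_{|A|\le r,\,U\in\mc U}$ has rank at most $t$, then
$|\mc U|\le L$.
\end{lemma}

\begin{proof}
Let $r=r^*$, and suppose that $\mc U$ has a subfamily $\mc F$ of size $t+1$. By
Lemma~\ref{lem:interp}, the members of $\mc B(\mc F)$ have size at most $r^*$ and index
$t+1$ independent rows. This is a contradiction, so $|\mc U|\le t$.

Now let $r<r^*$, and put $m=\lceil rt^{1/r}\rceil$. The rows indexed by $\mc B(\mc U)$
are independent, so $\mc B(\mc U)$ has at most $t$ members of size at most $r$. Suppose
that it has members of size $j>r$, and write their number as $\binom yj$ with $y\ge j$
real. As the family is down-closed, Fact~\ref{fact:kk} gives $t\ge\binom yr\ge(y/r)^r$.
Hence $y\le m$ and $\binom yj\le\binom mj$. Summing over $j$ and using $m\ge\log t$, we
get $|\mc U|=|\mc B(\mc U)|\le t+2^m\le L$.
\end{proof}

Next we turn to the samples. For a family $\mc F$, let
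$\phi(x)=(\xi_S(x))_{S\in\mc F}$, and let $e_S\in\FF^{\mc F}$ be the unit vector at $S$.
A collection $Z$ of points \emph{resolves $S$ in $\mc F$} if
$e_S\in\spn\{\phi(z):z\in Z\}$. Define
\[
\miss(\mc F,Z)=\Pr_{x\sim D}[\text{some }S\in\mc F\text{ that $Z$ does not resolve in
$\mc F$ is active at }x].
\]
By~\eqref{eq:shift}, $\phi(x^B)=\sum_{S\in\mc F}\kappa(B,S)\xi_S(x)e_S$. Inverting the
matrix of Lemma~\ref{lem:interp}, we obtain
\begin{equation}\label{eq:local}
\xi_S(x)\,e_S\in\spn\{\phi(x^B):B\in\mc B(\mc F)\}\qquad\text{for all }x\in X,\ S\in\mc F.
\end{equation}
The next lemma is the only place where smoothness is used.

\begin{lemma}\label{lem:resolve}
Let $D$ be weakly $\alpha$-smooth, let $|\mc F|\le s$, and let $Z$ consist of $m$
independent draws from $D$. Then $\E_Z[\miss(\mc F,Z)]\le s^{\beta+1}/m$.
\end{lemma}

\begin{proof}
Let $V=\spn\{\phi(z):z\in Z\}$ and $\theta=\Pr_{x\sim D}[\phi(x)\notin V]$. Among any
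$m+1$ vectors in $\FF^{\mc F}$, those that lie outside the span of the others are
independent, so there are at most $s$ of them. By symmetry between $x$ and the points of
$Z$, we get $\E_Z[\theta]\le s/(m+1)$. It remains to prove that
$\miss(\mc F,Z)\le s^\beta\theta$ for every $Z$.

Suppose that $S$ is active at $x$ and $e_S\notin V$. By~\eqref{eq:local},
$\phi(x^B)\notin V$ for some $B\in\mc B(\mc F)$. Remove from $B$ all $i$ with $x_i=0$.
This does not change $x^B$, and $B$ stays in the down-closed family $\mc B(\mc F)$. So
$x$ belongs to one of the sets
\[
X_B=\{x:\ x_i\ne0\text{ for all }i\in B,\text{ and }\phi(x^B)\notin V\},
\qquad B\in\mc B(\mc F).
\]
The map $x\mapsto x^B$ is injective on $X_B$, and weak smoothness gives
$D(x)\le\alpha^{|B|}D(x^B)$. Hence $D(X_B)\le\alpha^{|B|}\theta$. Summing over $B$ with
Lemma~\ref{lem:weight} finishes the proof.
\end{proof}

The properties of step 2 that we need hold for every sample $Z$. Write $\kappa_A$ for
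the function $U\mapsto\kappa(A,U)$. By construction, all members of $\mc U_i$ and
$\mc A_i$ are subsets of $[i]$, and those of $\mc A_i$ have size at most $r$.

\begin{lemma}\label{lem:inv}
For each $i=0,\dots,n$, the following hold.
\begin{enumerate}
\item If $Z$ resolves $S$ in $\mc M$, then $S\cap[i]\in\mc U_i$.
\item For every $B\subseteq[i]$ with $|B|\le r$, the function $\kappa_B$ agrees on
$\mc U_i$ with a linear combination of the $\kappa_A$ with $A\in\mc A_i$ and $|A|\le|B|$.
\item $|\mc A_i|\le t$ and $|\mc U_i|\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three statements hold for $i=0$. Assume them for $i-1$, and consider round $i$. Let
$\Lambda:\FF^{\mc M}\to\FF^{\mc A'}$ be the linear map that sends $e_S$ to $c_S$ times the
signature of $S$, and let $\phi$ be defined with $\mc F=\mc M$. Then~\eqref{eq:view} says
that $v_z=\Lambda\phi(z)$. In particular, $\dim W\le t$.

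(1) If $Z$ resolves $S$, then $\Lambda e_S\in W$. Since $c_S\ne0$, the signature of $S$
is in $W$. It equals the signature of $S\cap[i]$, because the members of $\mc A'$ are
subsets of $[i]$. By induction $S\cap[i]\in\mc C$, so $S\cap[i]\in\mc U_i$.

(2) Let $B_0=B\setminus\{i\}$. By induction, $\kappa_{B_0}=\sum_Ab_A\kappa_A$ on
$\mc U_{i-1}$, where the sum is over $A\in\mc A_{i-1}$ with $|A|\le|B_0|$. Neither side
depends on whether its argument contains $i$, so the identity holds on $\mc C$. If
$i\in B$, we multiply it by $\kappa_{\{i\}}$ and obtain
$\kappa_B=\sum_Ab_A\kappa_{A\cup\{i\}}$ on $\mc C$. Here $|A|\le|B|-1<r$, so
$A\cup\{i\}\in\mc A'$. In either case, $\kappa_B$ agrees on $\mc U_i$ with a combination
of rows indexed by members of $\mc A'$ of size at most $|B|$. By the order used in step
2(d), each such row is a combination of chosen rows whose sets are no larger.

(3) The columns of $(\kappa(A,U))_{A\in\mc A',\,U\in\mc U_i}$ lie in $W$, so this matrix
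has rank at most $t$. Step 2(d) selects independent rows, and hence $|\mc A_i|\le t$. For
any $B\subseteq[n]$ we have $\kappa_B=\kappa_{B\cap[i]}$ on $\mc U_i$. By (2), the matrix
$(\kappa(B,U))_{|B|\le r,\,U\in\mc U_i}$ therefore has rank at most $t$, and
Lemma~\ref{lem:list} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every query has the form $x^A$ for a sample point $x$ and a set $A$ of size at most $r$,
so it is $r$-local. We first analyze a single run. Let $p_1=\miss(\mc M,Z)$ and
$p_2=\miss(\mc U_n,Y')$.

\head{Correctness} Call a point \emph{clean} if $Z$ resolves in $\mc M$ every
$S\in\mc M$ that is active at that point. By~\eqref{eq:shift}, if $y$ is clean then so is
every $y^B$. Suppose that all points of $Y$ are clean. By Lemma~\ref{lem:inv}(1), no
member of $\mc M\setminus\mc U_n$ is active at a point of $Y'$. So $a_U=c_U$ solves the
system in step 4, and $h$ is a sum of terms of $f$.

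If $Y'$ resolves $U$ in $\mc U_n$, then $e_U$ is in the row space of the system. In that
case $a_U$ is determined, and $h$ includes $c_U\xi_U$. A monomial of $f$ that is missing
from $h$ is thus either not resolved by $Z$ in $\mc M$, or a member of $\mc U_n$ that is
not resolved by $Y'$ in $\mc U_n$. Hence $h$ is a $(p_1+p_2)$-truncation of $f$.

\head{Success Probability} By Lemma~\ref{lem:resolve} and~\eqref{eq:sizes},
$\E[p_1]\le1/(20m_2)\le\epsilon/400$. The sample $Y$ is independent of $Z$, so it contains
a point that is not clean with probability at most $m_2\E[p_1]\le1/20$.

We claim that $\E[p_2]\le\epsilon/20$. Fix $Z$, and with it $\mc U_n$, which we may assume
to be non-empty. If $r<r^*$, the claim follows from Lemma~\ref{lem:resolve} with $s=L$,
since $Y'$ contains $Y$. If $r=r^*$, then $|\mc U_n|\le t$, so all members of
$\mc B(\mc U_n)$ have size at most $r$. By~\eqref{eq:local}, $Y'$ then resolves every
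$U\in\mc U_n$ that is active at some point of $Y$. Writing $w_U$ for the probability that
$U$ is active at a draw from $D$, we get
\[ \E_Y[p_2]\le\sum_{U\in\mc U_n}w_U(1-w_U)^{m_2}\le\frac t{m_2}\le\frac\epsilon{20}. \]
By Markov's inequality, $\Pr[p_1>\epsilon/2]\le1/200$ and $\Pr[p_2>\epsilon/2]\le1/10$.
The three failure probabilities sum to less than $1/5$.

\head{Running Time} By Lemma~\ref{lem:inv}(3), $|\mc A'|\le2t$ and $|\mc C|\le2L$ in every
round. Writing down the queries and signatures takes time $O(nt(m_1+L))$, and the linear
algebra takes time $O(t^2(m_1+L))$. As $m_1\ge L$, the $n$ rounds take time
$O(n^2t^2m_1)=O(n^2t^{\beta+3}m_2)$. The system in step 4 has at most $Lm_2$ equations and
$L$ unknowns, so steps 3 and 4 take time $O(n^2L^3m_2)$. Substituting~\eqref{eq:sizes}
gives $O(n^2t^{\beta+4}/\epsilon)$ if $r=r^*$, and $O(n^2L^{2\beta+4}/\epsilon)$ otherwise.

\head{Confidence} Perform $\ell=O(\log(2/\delta))$ independent runs with accuracy
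$\epsilon/6$. With probability at least $1-\delta$, at least $2\ell/3$ of them succeed.
Output the sum of the terms that appear, with the same coefficient, in more than $\ell/2$
runs. Each of these appears in a successful run, so it is a term of $f$. A term of $f$
that we omit is missing from at least $\ell/6$ successful runs. For $x\sim D$, the expected
number of successful runs that miss a term active at $x$ is at most $\ell\epsilon/6$. By
Markov's inequality, the output is an $\epsilon$-truncation. The vote takes time
$O(n\ell^2L^2)$.
\end{proof}

\section{Lower Bounds for the Dependence on Smoothness}\label{app:alpha}

In this appendix, $\eta=1/(1+\alpha)$.

\begin{proof}[Proof of Theorem~\ref{thm:uncond}]
Let $D$ be the product distribution in which each coordinate equals $\omega$ with
probability $\eta$. It is locally $\alpha$-smooth. For a set $J$ of size $k$, let
$f_J=\prod_{i\in J}(1-x_i)$. This polynomial is $t$-sparse, and it vanishes unless
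$x_i=\omega$ for all $i\in J$. Its constant term is always active. So every
$\frac12$-truncation of $f_J$ is non-zero, whereas the only truncation of the zero
polynomial is zero.

Suppose that the algorithm makes at most $T$ oracle calls. Run it on the targets $0$ and
$f_J$, with the same coins and the same sample points, for a uniformly random $J$. The two
outputs differ with probability at least $3/5$. They can differ only if the run on $0$,
which is independent of $J$, sees a point where $f_J\neq0$.

Let $\tau=\max\{r/n,(k/n)^{1/3}\}=o(1)$. By Hoeffding's inequality, except with probability
$Te^{-2\tau^2n}$, every example has at most $(\eta+\tau)n$ coordinates equal to $\omega$.
Then every point seen has at most $(\eta+2\tau)n$ such coordinates, and these include $J$
with probability at most $(\eta+2\tau)^k$. Therefore
\[ 3/5\le T\big(e^{-2\tau^2n}+(\eta+2\tau)^k\big). \]
Since $\tau^2n/k\to\infty$ and $\eta^k=t^{-\beta}$, the right side is at most
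$2T\,t^{-\beta+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Suppose that such $c$ and $\lambda$ exist. We may assume that $c$ is a positive integer and
that $\lambda\ge1$. We fix $k$ and solve $\Junta(k,N)$ in time $O(N^{2c+5})$, which
contradicts Assumption~\ref{ass:j1}. We identify $X$ with $\zo^n$; a function of $j$
variables is $2^j$-sparse on either cube.

\head{Parameters} Choose an integer $\alpha\ge(16k)^2$ with
$16k(c+2)\lambda(\alpha)\le\log\alpha$. Let $q$ be the least multiple of $4k$ such that
$\alpha^{q/8}\ge N^{c+2}$, and put
\[ s=\frac q{4k},\qquad n=qN,\qquad t=2^{kq},\qquad \zeta=\frac{\alpha^{-k}}{12k},\qquad T=N^{c+1}. \]
Since $q\le8(c+2)\log N/\log\alpha+4k$, we have $t^{\lambda(\alpha)}=O(\sqrt N)$. So for
large $N$ we have $t\le n$, the learner's time bound is at most $T$, and its radius is at
most $\zeta n$.

\head{The Test} Let $g$ be the junta. For $0\le j\le N$, let $E_j$ be the source that draws
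$(u,g(u))$ with $u$ uniform and then replaces the first $j$ bits of $u$ by fresh uniform
bits. Each label has probability at least $2^{-k}$. Given one of these sources, the test
chooses independent uniform permutations $\pi_1,\dots,\pi_q$ of $[N]$ and runs the learner
on $q$ blocks of $N$ bits, as follows.
\begin{enumerate}
\item To produce an example $(z,b)$, choose a uniform bit $b$. For each block $\ell$, draw
from the source until the label is $b$. Flip each bit of the resulting string independently
with probability $\eta$, and write its $a$-th bit in position $\pi_\ell(a)$ of block $\ell$,
for all $a\in[N]$.
\item On a query $z'$, find the first example $(z,b)$ within distance $\zeta n$ of $z'$, and
reject if there is none. Say that the query \emph{touches $a$ in block $\ell$} if $z$ and
$z'$ differ in position $\pi_\ell(a)$ of that block. The query is \emph{aligned} if it
touches some $a\in[N]$ in at least $s$ blocks. If it is aligned, stop and accept. Otherwise,
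answer $b$.
\item When the learner outputs $h$, produce one more example $(z,b)$, and accept if and only
if $h(z)=b$.
\end{enumerate}
The test rejects if the learner, or the evaluation of $h$, exceeds $T$ steps. Let $P_j$ be
the probability that it accepts on $E_j$.

\head{The Source $E_0$} Fix the permutations, and let $D$ be the distribution of $z$. It is a
mixture of product distributions whose bit probabilities are $\eta$ and $1-\eta$, so it is
locally $\alpha$-smooth. Define $f(z)=1$ if $g$ equals $1$ on more than half of the blocks of
$z$ after the permutations are undone, and $f(z)=0$ otherwise. Then $f$ depends on at most
$kq=\log t$ variables.

Call an example \emph{bad} if the noise flipped a relevant variable of $g$ in at least $q/4$
blocks. This has probability at most
\[ 2^q(k\eta)^{q/4}\le(16k/\alpha)^{q/4}\le\alpha^{-q/8}\le N^{-c-2}. \]
So with probability $1-o(1)$, none of the at most $T+1$ examples is bad. Let $(z,b)$ be an
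example that is not bad, and let $z'$ be either $z$ or a query assigned to $z$ that is not
aligned. The noise affects relevant variables in fewer than $q/4$ blocks, and $z'$ touches
relevant variables in fewer than $ks=q/4$ blocks. So $g$ equals $b$ on more than half of the
blocks of $z'$, and $f(z')=b$.

Thus, if no example is bad, the simulation agrees with a true run of the learner on $(f,D)$,
unless it stops early and accepts. In a true run, $h$ agrees with $f$ on a fresh point with
probability at least $0.9^2$. Hence $P_0\ge0.81-o(1)$.

\head{The Source $E_N$} Now each $z$ is uniform and independent of its label and of the
permutations. Consider the run in which aligned queries are also answered by $b$, without
stopping. This run is independent of the permutations. Fix it, and consider a query that
differs from its example in $r_\ell$ positions of block $\ell$, where
$\sum_\ell r_\ell\le\zeta n$. A fixed $a$ is touched in block $\ell$ with probability
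$r_\ell/N$, independently across blocks. It is touched in at least $s$ blocks with
probability at most
\[
\frac1{s!}\Big(\sum_\ell\frac{r_\ell}N\Big)^s\le\Big(\frac{e\zeta q}s\Big)^s
=(4ek\zeta)^s\le\alpha^{-q/4}\le N^{-2c-4}.
\]
By a union bound over the $N$ variables and at most $T$ queries, an aligned query occurs with
probability $o(1)$. The final check succeeds with probability at most $1/2$. Hence
$P_N\le1/2+o(1)$.

\head{Finding a Relevant Variable} For large $N$, we have $P_0-P_N\ge1/5$. If $j$ is not
relevant to $g$, then $E_{j-1}$ and $E_j$ are identically distributed, so $P_{j-1}=P_j$.
Therefore some relevant $j$ has $P_{j-1}-P_j\ge1/(5k)$. Using $O(k^2\log N)$ runs of the test
for each $j$, we estimate all the $P_j$ to within $1/(25k)$, with probability at least $9/10$.
The estimate of $P_{j-1}-P_j$ is then at most $2/(25k)$ for every irrelevant $j$, and at least
$3/(25k)$ for some relevant $j$. So the largest estimate belongs to a relevant variable.

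One run of the test takes expected time $O(T^2n)$, so the total expected time is
$O(N^{2c+5})$. Stopping after ten times this bound loses at most another $1/10$ in success
probability.
\end{proof}

\section{Lower Bounds for the Query Radius}\label{app:radius}

Identify $X$ with $\FF_2^n$, through $b\mapsto(-1)^b$ when $\omega=-1$. Let $C$ be a binary
linear code of dimension $N$, length $n=N+\rho$ and distance at least $2r+1$. After reordering
the coordinates, it has an encoder $\enc$ such that $\enc(u)$ begins with $u$.

Let $\sigma$ be the number of monomials in the indicator function of $C$. This indicator is a
product of $\rho$ parity checks. On $\moo^n$, each check has the form $(1+\xi_S)/2$, so
$\sigma\le2^\rho$. Over $\FF_2$ on $\zo^n$, each check has degree one, so
$\sigma\le\binom n{\le\rho}$, where $\binom n{\le d}=\sum_{j\le d}\binom nj$.

\begin{lemma}\label{lem:embed}
Suppose that $(s\sigma)$-sparse polynomials in $n$ variables can be learned under the uniform
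distribution to error $\epsilon2^{-\rho}$, using $r$-local queries, in time $T$. Then, given
$C$, $s$-sparse polynomials in $N$ variables can be learned to error $\epsilon$ from uniform
examples alone, with the same confidence, in time $\poly(n,2^\rho,T)$.
\end{lemma}

\begin{proof}
Let $g$ be $s$-sparse. Define $f(z)=g(z_1,\dots,z_N)$ for $z\in C$, and $f(z)=0$ otherwise.
This is the product of $g$ and the indicator of $C$, so it is $(s\sigma)$-sparse.

Each of the $2^\rho$ cosets of $C$ contains at most one word of weight at most $r$. Take this
word as the representative of the coset if it exists, and otherwise take the word supported on
the last $\rho$ coordinates. There are at most $2^\rho$ words of weight at most $r$, so the
table of representatives can be built in time $\poly(n,2^\rho)$.

To simulate an example, draw $(u,g(u))$ and a uniform representative $v$, and let
$z=\enc(u)+v$. Then $z$ is uniform. Let $z'$ be any point within distance $r$ of $z$, including
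$z$ itself. If $z'\notin C$, then $f(z')=0$. If $z'\in C$, then $z+z'$ is a word of weight at
most $r$ in the coset of $v$, so it equals $v$. In that case $z'=\enc(u)$ and $f(z')=g(u)$.
Both oracles can therefore be simulated exactly.

If the learner returns $h$ with error at most $\epsilon2^{-\rho}$, then $h\circ\enc$ has error
at most $\epsilon$ with respect to $g$, because $C$ has density $2^{-\rho}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
(1) Suppose that a learner has radius $r(t)=o(\log t)$ and runs in time $O((nt/\epsilon)^c)$.
Fix $K$. Choose a rational $\mu\in(0,1/2)$, and then a rational $\nu\in(0,\mu/2)$, so small that
\[
\big(e(K+1)/\mu\big)^{\mu}\le2,\qquad\big(e(K+1)/(2\nu)\big)^{2\nu}\le2^{\mu/2}.
\]
Put $N=Kk$, $\rho=\lfloor\mu k\rfloor$, $r=\lfloor\nu k\rfloor$ and $n=N+\rho\le(K+1)k$. For
large $k$, the estimate $\binom n{\le d}\le(en/d)^d$ gives
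\[ \binom n{\le\rho}\le2^k,\qquad\binom n{\le2r}\le2^{\mu k/2}<2^\rho, \]
and we also have $r(4^k)\le r$.

We build a parity-check matrix by Varshamov's greedy method. Start with the $\rho$ unit columns,
and repeatedly add a column that is not a sum of at most $2r-1$ earlier columns. By the second
inequality we can reach $n$ columns, in time $\poly(n,2^\rho)$. Any $2r$ columns are independent,
so the code has dimension $N$ and distance at least $2r+1$. In both settings, $\sigma\le2^k$.

A $k$-junta $g$ is $2^k$-sparse. Apply Lemma~\ref{lem:embed} with $t=4^k$ and
$\epsilon=2^{-k}/4$. With probability at least $9/10$, we obtain from uniform examples a
hypothesis with error at most $2^{-k}/4$. Flipping a relevant variable changes $g$ with
probability at least $2\cdot2^{-k}$, so it changes the hypothesis with probability at least
$\frac32\cdot2^{-k}$. Flipping an irrelevant variable changes the hypothesis with probability at
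most $\frac12\cdot2^{-k}$. With $O(2^k\log N)$ evaluations per variable, we tell these cases apart
for all variables with probability at least $9/10$. The total time is $O(2^{c'k})$, where $c'$
depends on $c$ but not on $K$. This contradicts Assumption~\ref{ass:j2}.

(2) Let $S_j$ be the support of $a_j$, and let $x_i=(-1)^{u_i}$. In $\FF_3$ we have $(-1)^y=1+y$
for $y\in\zo$. So the function in Assumption~\ref{ass:dm} equals $\sum_{j=1}^s(\xi_{S_j}(x)-1)$,
which is $O(N)$-sparse.

For all large $\ell$, there is an explicit binary BCH code of length $2^\ell-1$, distance at least
$2r+1$ and redundancy at most $r\ell$ \citep[Chapter 9]{MS77}. Take the least $\ell$ with
$2^\ell>2N$, and shorten the code to dimension $N$. Then $\sigma\le2^\rho=O(N^r)$. Apply
Lemma~\ref{lem:embed} with $\epsilon=1/10$. The learner is run with sparsity $O(N^{r+1})$ and
error $\Omega(N^{-r})$, so the whole reduction takes time $2^{o(N)}$. Its hypothesis predicts the
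label of a fresh example with probability at least $0.81$. For a random function, any procedure
limited to this time does so with probability at most $1/3+o(1)$. This contradicts
Assumption~\ref{ass:dm}.
\end{proof}

\end{document}
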